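\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Nf}{N_{\mathrm{freq}}}
\newcommand{\Ns}{N_{\mathrm{sys}}}

\title{Limits on Learning Clusters of Damped Sinusoids from Short Noisy Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sums of damped sinusoids can be clustered by one matrix pencil built from the whole dataset, provided that each series is longer than the total number of frequencies. This paper determines the cost of using shorter series. We consider independent series of length $T$, each generated by one of at most $P$ systems with at most $r<T$ frequencies. Distinct frequencies are separated, the amplitudes are random, bounded and nondegenerate, and the noise is Gaussian with known level $\sigma$. With the other parameters fixed, the worst-case number of series needed to find the frequencies within $\epsilon$ is of exact order $1+(\sigma^{2}+\sigma^{4m})/\epsilon^{2}$, where $m=\lceil P/\lfloor(T-1)/r\rfloor\rceil$. The familiar $\sigma^{4}$ law therefore holds if and only if $T>Pr$. Learning which frequencies belong together behaves differently. If $P,r\ge2$ and systems may share frequencies, the exponent of $\sigma$ is at least $4\min(P,r)$ at every length, and this value is already attained at a length below $P+2r$.
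\end{abstract}

\section{Introduction}

Model-based clustering groups series according to the dynamics that produced them \cite{liao}. For linear dynamics without forcing, each series is a sum of damped sinusoids and each cluster is described by a set of complex frequencies. These can be estimated by the Matrix Pencil method \cite{hua} or by Dynamic Mode Decomposition (DMD) \cite{schmid}.

Pogorelyuk and Rowley \cite{PR} proposed to place all the series in one pencil. They proved that, without noise, its eigenvectors vanish at the series that lack the corresponding frequency. For $P$ systems with $r$ frequencies each, their result requires $Pr+2$ samples per series, although $2r$ exact samples determine the frequencies of any one series. They treat noise by a continuity argument. This raises the question of whether a length of about $Pr$ is a real requirement, or whether a better method could replace it by a modest increase in the number $N$ of series.

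Finite-sample results for pooled estimators come from the analysis of multi-snapshot ESPRIT \cite{li,yang,huang}. They include errors of order $\max(\sigma,\sigma^{2})/\sqrt{N}$ at noise level $\sigma$, but they too assume more samples per series than frequencies. Several methods work with fewer samples. Cumulants of order $2k$ resolve up to $k(T-1)$ independent non-Gaussian sources from $T$ equally spaced samples \cite{chevalier}. Generalized Principal Component Analysis (GPCA) fits a polynomial of degree $P$ to a union of $P$ subspaces \cite{vidal}, and correcting its moments for noise gives consistent estimates of switched autoregressions \cite{hojjatinia}. Mixtures of linear systems driven by process noise or observed inputs can also be learned from short trajectories \cite{chen,bakshi}. To our knowledge, the optimal relation between the length of the series, their number and the noise has not been determined for the model of \cite{PR}.

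We find this relation for bounded nondegenerate amplitudes, separated frequencies and Gaussian noise, up to constants independent of the noise level and the accuracy. A filter of length $T$ can annihilate $q=\lfloor(T-1)/r\rfloor$ systems, so $m=\lceil P/q\rceil$ filters account for all of them. In strong noise the worst-case number of series needed to find the frequencies is of order $\sigma^{4m}$. The length in \cite{PR} is thus within one sample of the least one at which any method can work with order $\sigma^{4}$ series. However, if the aim is to learn the systems themselves and they may share frequencies, a length below $P+2r$ already gives the best possible exponent.

Two general ideas are borrowed. The link between matching moments and sample size in strong noise is well established \cite{bandeira,wu}, and our Lemma~1 is a version of it. The cancellation of low moments by equal spacing is also known, and was recently used for independent component analysis in \cite{xiao}. Our contribution is to find the moment order for this clustering model, by matching packing arguments with explicit examples.

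Section~\ref{sec:setup} defines the model and relates the pooled pencil to products of filters. Section~\ref{sec:results} states the results and describes an estimator. Section~\ref{sec:examples} constructs the examples behind the lower bounds. The remaining proofs are in the appendices.

\section{\label{sec:setup}From One Matrix Pencil to Products of Filters}

We observe scalar series at times $t=0,\ldots,T-1$, so that $T=d+2$ in the notation of \cite{PR}. Write $a(\lambda)=(1,\lambda,\ldots,\lambda^{T-1})^{\top}$.

A \emph{model} $\mu$ consists of at most $P$ \emph{systems} $\Lambda_{j}$, which are nonempty subsets of the closed unit disc with at most $r$ elements. Systems may overlap, but none contains another, since the smaller could be merged into the larger. Each system has a weight $w_{j}>0$, with $\sum w_{j}=1$, and an amplitude law on the Euclidean unit ball of $\C^{\Lambda_{j}}$. A series is generated by choosing $j$ with probability $w_{j}$, drawing $v$ from the $j$th law, and forming
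\begin{equation}
x=\sum_{\lambda\in\Lambda_{j}}v_{\lambda}a(\lambda),\qquad y=x+\sigma s.\label{eq:model}
\end{equation}
The noise $s$ is independent of $(j,v)$ and has independent circular complex Gaussian entries of unit variance. The data are $N$ independent copies of $y$, and $\sigma>0$ is known. The weights and amplitude laws are unknown. We write $\Lambda=\bigcup_{j}\Lambda_{j}$, and use primes for the objects of a second model $\mu'$.

\subsection{Assumptions on the Amplitudes}

Fix $\kappa,\Delta>0$, and let $\E_{j}$ denote expectation under the $j$th amplitude law. For a homogeneous polynomial $f$ in $v$, let $\|f\|=\max_{\|v\|\le1}|f(v)|$. A model is \emph{nondegenerate in degree $k$} if
\begin{equation}
w_{j}\E_{j}|f(v)|^{2}\ge\kappa\|f\|^{2}\quad\text{for all $j$ and all homogeneous $f$ of degree $k$.}\label{eq:nondeg}
\end{equation}
This implies the same property in each lower positive degree. Indeed, if $|f|$ is largest at the unit vector $u$, then multiplying $f$ by $u^{*}v$ preserves $\|f\|$ and does not increase $|f(v)|$.

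We use four classes of models. In all of them, distinct elements of $\Lambda$ are at least $\Delta$ apart.
\begin{itemize}
\item $\cA$: every frequency carries power, $w_{j}\E_{j}|v_{\lambda}|^{2}\ge\kappa$ for $\lambda\in\Lambda_{j}$.
\item $\cR$: the model is nondegenerate in degree $1$. This is a quantitative form of the rank condition in \cite{PR}.
\item $\cG$: the model is nondegenerate in degree $P$. By compactness, any amplitude laws with densities satisfy this for some $\kappa>0$.
\item $\cG_{0}$: the model is in $\cG$ and its systems are disjoint.
\end{itemize}
Thus $\cG_{0}\subset\cG\subset\cR\subset\cA$.

The error of an estimate of $\Lambda$ is measured in the Hausdorff distance $d_{H}$. The error of an estimate of the family $\{\Lambda_{j}\}$ is the Hausdorff distance between families, with $d_{H}$ as the distance between their members. For a class $\mathcal{C}$, let $\Nf(\mathcal{C})$ be the least $N\ge1$ for which some estimator of $\Lambda$ has error at most $\epsilon$ with probability at least $3/4$, for every model in $\mathcal{C}$. Define $\Ns(\mathcal{C})$ in the same way for the family of systems.

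Throughout, $\Delta\le1/(Pr)$, $0<\epsilon\le\Delta/4$ and $\kappa\le\kappa_{0}(P,r)$, where $\kappa_{0}$ is small enough to admit the examples of section~\ref{sec:examples}. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $P,r,T,\kappa,\Delta$.

\subsection{Products of Annihilating Filters}

For a set $U$ of at most $T-1$ points of the unit disc, define
\[
p_{U}(\lambda)=\prod_{u\in U}(\lambda-u)=\sum_{t<T}p_{U,t}\lambda^{t},\qquad f_{U}(x)=\sum_{t<T}p_{U,t}\,x(t),
\]
with $p_{\emptyset}=1$. On the signal in (\ref{eq:model}) this filter takes the value $\sum_{\lambda}v_{\lambda}p_{U}(\lambda)$, which is zero if $\Lambda_{j}\subset U$.

A \emph{$k$-cover} of $\mu$ is a tuple $\mathcal{U}=(U_{1},\ldots,U_{k})$ of such sets in which every system is contained in some $U_{b}$. The product $F_{\mathcal{U}}=f_{U_{1}}\cdots f_{U_{k}}$ then vanishes on every signal of $\mu$. Its coefficients give a null vector of the moment matrix
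\begin{equation}
M_{k}(\mu)=\E_{\mu}\,(xx^{*})^{\otimes k}.
\end{equation}

The pencil of \cite{PR} works when a $1$-cover exists, while GPCA corresponds to a $P$-cover with one filter per system. Between these extremes, put
\begin{equation}
q=\left\lfloor\frac{T-1}{r}\right\rfloor,\quad m=\left\lceil\frac{P}{q}\right\rceil,\qquad\bar{q}=\left\lfloor\frac{T}{r}\right\rfloor-1,\quad\bar{m}=\left\lceil\frac{P}{\bar{q}}\right\rceil,
\end{equation}
where $m$ or $\bar{m}$ is infinite if its denominator is not positive. For $T>r$, merging the systems $q$ at a time gives an $m$-cover. Merging them $\bar{q}$ at a time leaves room for $r-1$ more zeros in each filter. We always have $m\le\bar{m}$, with equality when $r$ divides $T$.

\section{\label{sec:results}The Number of Series Required}

The problem posed in \cite{PR} asks for both the frequencies and the partition of the series. In strong noise a single series carries little information about its label. What can still be learned is the outcome of the training stage: the frequencies, and the way they are grouped into systems. We treat these in turn.

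\subsection{Learning the Frequencies}

The first result says that, in the worst case, the simple packing above cannot be improved by any estimator.

\medskip
\emph{Proposition 1}: Let $P,r\ge1$. The following statements hold uniformly in $\sigma>0$.
\begin{enumerate}
\item If $T>r$, then
\[
\Nf(\cG_{0})\asymp\Nf(\cG)\asymp B,\qquad\text{where}\quad B=1+\frac{\sigma^{2}+\sigma^{4m}}{\epsilon^{2}}.
\]
\item If $T\ge2r$, then $\Nf(\cA)\asymp1+\sigma^{4\bar{m}}$, with constants that may also depend on $\epsilon$.
\item If $T\le r$, then $\Nf(\cG_{0})=\infty$. If $T<2r$, then $\Nf(\cA)=\infty$.
\end{enumerate}
\emph{Proof}: The lower bounds are derived in Appendix A and the upper bounds in Appendix B.

\medskip
The exponent of $\sigma$ descends in steps from $4P$ at $T=r+1$ to $4$ at $T=Pr+1$. When $T\ge2r$ is a multiple of $r$, it equals $4m$ in all four classes, and in particular under the rank condition of \cite{PR}.

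The models that attain these exponents have equally spaced frequencies. The jump from $\sigma^{4}$ to at least $\sigma^{8}$, however, occurs for every set of undamped frequencies.

\medskip
\emph{Proposition 2}: Let $\mu$ have at least $T\ge2$ distinct frequencies, all on the unit circle. Suppose that the amplitudes within each system are independent, rotation invariant and not identically zero, with $\|v\|\le1/2$. For every sufficiently small $\epsilon$, one can move the frequencies by $O(\epsilon)$ and rescale the amplitudes by $1+O(\epsilon)$ to obtain a model $\mu'$ such that:
\begin{enumerate}
\item $d_{H}(\Lambda,\Lambda')>2\epsilon$.
\item For $\sigma\ge1$, every test between $\mu$ and $\mu'$ with both error probabilities at most $1/4$ needs $N\ge c\sigma^{8}/\epsilon^{2}$.
\end{enumerate}
The constants here depend on $\mu$ and $T$.

\emph{Proof}: This is shown at the end of Appendix A.

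\subsection{Learning the Systems}

Knowing $\Lambda$ does not tell us which frequencies occur together. For disjoint systems and long series, fourth moments supply this information, much as in multiple support recovery \cite{ramesh}. Shared frequencies, which are allowed in \cite{PR}, are more costly.

\medskip
\emph{Proposition 3}: Let $P,r\ge2$ and $T>r$, let $B$ be as in Proposition 1, and put
\[
h=\min(P,r),\qquad g=\min\big(P,\max(\bar{m},r)\big),\qquad T_{0}=r\big(\lceil P/r\rceil+1\big).
\]
The following statements hold uniformly in $\sigma>0$.
\begin{enumerate}
\item $\Ns(\cG_{0})\asymp B+\sigma^{8}$.
\item $B+\sigma^{4h}\lesssim\Ns(\cG)\lesssim B+\sigma^{4g}$.
\item If $r$ divides $T$, or $T\le2r$, or $T\ge T_{0}$, then $\Ns(\cG)\asymp B+\sigma^{4h}$.
\end{enumerate}
\emph{Proof}: Parts 1 and 2 are proved in Appendices A and B. For part 3 it suffices to check that $g\le\max(m,h)$. If $r$ divides $T$, this follows from $\bar{m}=m\le P$. If $T\le2r$, then $m=P$. If $T\ge T_{0}$, then $\bar{q}\ge P/r$, so $\bar{m}\le r$ and $g=h$. \hfill$\square$

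\medskip
For $T\ge T_{0}$ we have $m\le h$, so the exponent in $\cG$ is $4h$, the smallest value it takes at any length. Since $T_{0}<P+2r$, the length needed for the best exponent is additive in $P$ and $r$, whereas the pooled pencil needs their product. The value $T_{0}$ is within $r-1$ samples of optimal. Indeed, if $r<T\le T_{0}-r$, then $q<P/r$ and hence $m>h$.

\subsection{\label{sub:impl}Implementation}

The upper bounds are attained by fitting a model to one or two moment matrices. We make no claim about the running time of this fit.

\emph{Step 1}: Choose the degrees $k$ and tolerances $\tau_{k}$, using a sufficiently small constant $c$. For frequencies in $\cG$ or $\cG_{0}$, use $k=m$ and $\tau_{m}=c\epsilon$. For frequencies in $\cA$, use $k=\bar{m}$ and $\tau_{\bar{m}}=c\epsilon^{2\bar{m}T}$. For systems, use $k=m$ as above. In addition use $k=g$ in $\cG$, or $k=\max(m,2)$ in $\cG_{0}$, with $\tau_{k}=c$, whenever this degree exceeds $m$.

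\emph{Step 2}: Remove the noise bias, as in \cite{hojjatinia,wu}. Let $H_{k}(y)$ be the $T^{k}\times T^{k}$ matrix with entries
\begin{equation}
\partial_{\alpha_{t_{1}}}\cdots\partial_{\alpha_{t_{k}}}\partial_{\beta_{u_{1}}}\cdots\partial_{\beta_{u_{k}}}\exp\big(\alpha^{\top}y+\beta^{\top}\bar{y}-\sigma^{2}\alpha^{\top}\beta\big)\Big|_{\alpha=\beta=0},\label{eq:hermite}
\end{equation}
and compute $\hat{M}_{k}=N^{-1}\sum_{i}H_{k}(y_{i})$. For example, $H_{1}(y)=yy^{*}-\sigma^{2}I$.

\emph{Step 3}: In the given class, with $\kappa/2$ in place of $\kappa$, find a model $\hat{\mu}$ such that $\|M_{k}(\hat{\mu})-\hat{M}_{k}\|_{F}\le\tau_{k}$ for the chosen degrees. To make this choice measurable, take the first such model from a fixed countable list whose tuples of moment matrices are dense among those of the class. If there is none, take the first model on the list.

\emph{Step 4}: Report the frequencies or the systems of $\hat{\mu}$.

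\section{\label{sec:examples}Examples}

\subsection{Two Small Illustrations}

Let $P=r=2$ and $T=4$, and let $(\xi_{0},\xi_{1})$ be uniform on a ball in $\C^{2}$. Consider
\[
x=(\xi_{0},\xi_{1},\pm\xi_{0},\pm\xi_{1})\qquad\text{and}\qquad x'=(\xi_{0},\xi_{1},\pm i\xi_{0},\pm i\xi_{1}),
\]
where one fair sign is drawn for each series. The first model has the systems $\{1,-1\}$ and $\{i,-i\}$, and the second has these rotated by $\pi/4$. Without noise, one series tells the models apart. Yet their covariances are equal, and they first differ in fourth moments such as $\E\,x(2)^{2}\overline{x(0)}^{2}$. Order $\sigma^{8}$ series are therefore needed in strong noise. A fifth sample would equal $\xi_{0}$ in one model and $-\xi_{0}$ in the other, which the covariance detects.

For a larger case, the table lists the exact exponents of $\sigma$ given by Propositions 1 and 3 when $P=12$ and $r=3$. The condition of \cite{PR} is $T\ge38$.
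\begin{center}
\begin{tabular}{l|ccccccc}
Length $T$ & 6 & 9 & 12 & 15 & 21 & 36 & $\ge37$\\
\hline
Frequencies ($\cG$) & 48 & 24 & 16 & 12 & 8 & 8 & 4\\
Disjoint systems ($\cG_{0}$) & 48 & 24 & 16 & 12 & 8 & 8 & 8\\
Overlapping systems ($\cG$) & 48 & 24 & 16 & 12 & 12 & 12 & 12
\end{tabular}
\end{center}

\subsection{\label{sub:combs}Interleaved Combs}

The first illustration extends to all $P,r,T$. Let $\omega_{j}=e^{2\pi ij/P}$, and let $\mu_{\theta}$ have equal weights and the disjoint systems
\[
\Lambda_{j}=\{e^{i\theta}\lambda:\lambda^{r}=\omega_{j}\},\qquad j=1,\ldots,P.
\]
Their union is the set of $Pr$th roots of unity rotated by $\theta$, which is $\Delta$-separated. Every signal of the $j$th system satisfies
\begin{equation}
x(nr+t)=(e^{ir\theta}\omega_{j})^{n}\,\xi_{t},\qquad\xi_{t}=\sum_{\lambda\in\Lambda_{j}}v_{\lambda}\lambda^{t},\qquad0\le t<r.\label{eq:comb}
\end{equation}
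The map from $v$ to $\xi$ is $\sqrt{r}$ times a unitary matrix. Take $v$ uniform on the unit ball, so that $\mu_{\theta}\in\cG_{0}$. Then $\xi$ is uniform on the ball of radius $\sqrt{r}$ for every $j$ and $\theta$.

Only the values $0\le n\le q$ are observed in (\ref{eq:comb}). Each entry of $M_{k}(\mu_{\theta})$ is therefore a moment of $\xi$ multiplied by
\[
e^{ir\theta\nu}\,\frac{1}{P}\sum_{j=1}^{P}\omega_{j}^{\nu}\qquad\text{for some integer }|\nu|\le kq.
\]
If $k<m$, then $kq<P$, and the sum vanishes unless $\nu=0$. Hence
\begin{equation}
M_{k}(\mu_{\theta})=M_{k}(\mu_{0})\qquad\text{for all $\theta$ and all $k<m$.}\label{eq:match}
\end{equation}
If $T\le r$, only $n=0$ is observed, and the whole law of $x$ is independent of $\theta$.

For the class $\cA$, take instead $\xi=\sqrt{r}\,e^{i\phi}(0,\ldots,0,1)$ with a uniform phase $\phi$. Then $|v_{\lambda}|=r^{-1/2}$ for every $\lambda$, so the model is in $\cA$. The nonzero samples are now at times $nr+r-1$ with $0\le n\le\bar{q}$. The same computation gives (\ref{eq:match}) for all $k<\bar{m}$. If $T<2r$, the law of $x$ is independent of $\theta$.

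\subsection{\label{sub:one}One System Imitating Several}

Let $2\le n\le\min(P,r)$, and let $\Lambda=\{\lambda_{1},\ldots,\lambda_{n}\}$ be the $n$th roots of unity. We construct a model $\mu$ with the single system $\Lambda$ and a model $\mu'$ with the $n$ systems $\Lambda\setminus\{\lambda_{j}\}$, such that
\begin{equation}
M_{k}(\mu)=M_{k}(\mu')\qquad\text{for all $k<n$ and every length $T$.}\label{eq:match2}
\end{equation}

In both models, the amplitude of $\lambda_{b}$ is $\sqrt{u_{b}/n}\,e^{i\phi_{b}}$, where $u\in[0,1]^{n}$ and the phases are uniform and independent of each other and of $u$. The entries of $M_{k}$ are then fixed linear combinations of the moments of $u$ of degree $k$. In $\mu'$, choose $j$ uniformly, set $u_{j}=0$, and draw the other coordinates independently and uniformly.

For $\mu$ we use the standard maximum-entropy construction. On the space of real polynomials $p(u)$ of degree less than $n$ with no constant term, consider the smooth convex function
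\[
\Phi(p)=\log\int_{[0,1]^{n}}e^{p(u)}\,du-\E_{\mu'}\,p(u).
\]
As $t\to\infty$, the ratio $\Phi(tp)/t$ tends to $\max p-\E_{\mu'}p\ge0$, the maximum being over the cube. If this limit is zero, then $p-\max p$ vanishes on every face $u_{j}=0$. It is then divisible by $u_{1}\cdots u_{n}$, which forces $p=0$.

Thus $\Phi$ tends to infinity along every ray and, being convex, attains its minimum at some $p$. The vanishing of its gradient says that the density proportional to $e^{p}$ has the same moments of degree less than $n$ as $u$ has under $\mu'$. Using this density in $\mu$ gives (\ref{eq:match2}).

The amplitude law of every system has a density, so both models are in $\cG$. For $n=2$ they are in $\cG_{0}$.

\section{Conclusions}

We have determined how the number of series must grow with the noise when the series are too short for the pooled matrix pencil. For bounded nondegenerate amplitudes and separated frequencies, the worst-case exponent for the frequencies is four times the number of filters of length $T$ needed to hold $P$ disjoint systems of size $r$. The length condition of \cite{PR} is therefore essentially sharp for the $\sigma^{4}$ law. For learning overlapping systems, the exponent is at least $4\min(P,r)$, and a length below $P+2r$ attains it.

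Two cases are bounded here but not always determined, both with $T$ not a multiple of $r$. Under the rank condition alone, the exponent for the frequencies lies between $4m$ and $4\bar{m}$. For overlapping systems with $2r<T<T_{0}$, it lies between $4\max(m,h)$ and $4g$. We have also not optimized the dependence of the constants on $P,r,T,\kappa$ and $\Delta$.

\section*{Appendix A: Lower Bounds}

The following is a complex form of the moment comparison in \cite{bandeira,wu}.

\medskip
\emph{Lemma 1}: Let the signals $x,x'$ of two models have laws that are invariant under multiplication by unit complex scalars. Suppose that they can be coupled so that $\|x\|,\|x'\|\le R$ and $\|x-x'\|\le\gamma R$. Put $\rho=R^{2}/\sigma^{2}$. If $M_{k}(\mu)=M_{k}(\mu')$ for $1\le k<n$, then any test between the models with both error probabilities at most $1/4$ needs
\begin{equation}
N\ge\frac{1}{2\gamma^{2}}\max\left(\frac{1}{\rho},\ \frac{((n-1)!)^{2}}{4e^{3\rho}\rho^{2n}}\right).\label{eq:lower}
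\end{equation}

\emph{Proof}: Let $D$ be the Kullback--Leibler divergence of the law of $y'$ from that of $y$. The test forces the total variation distance between the two samples to be at least $1/2$, so Pinsker's inequality gives $ND\ge1/2$. By joint convexity, $D\le\E\|x-x'\|^{2}/\sigma^{2}\le\gamma^{2}\rho$. This proves the first bound.

Let $\E_{0}$ denote expectation under pure noise. The density of $y$ relative to pure noise is $L=\E_{\mu}\ell_{x}$, where
\[
\ell_{x}(y)=\exp\big((2\,\mathrm{Re}\,x^{*}y-\|x\|^{2})/\sigma^{2}\big).
\]
Since $\E x=0$, Jensen's inequality gives $L\ge e^{-\rho}$. A Gaussian integral gives $\E_{0}\ell_{x}\ell_{z}=\exp(2\,\mathrm{Re}\,x^{*}z/\sigma^{2})$. Averaged over the phase of $x$, this becomes $\sum_{k}|x^{*}z|^{2k}/((k!)^{2}\sigma^{4k})$. Also, $|x^{*}z|^{2k}$ is the Frobenius inner product of $(xx^{*})^{\otimes k}$ and $(zz^{*})^{\otimes k}$. Bounding $D$ by the $\chi^{2}$ divergence, we obtain
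\[
D\le e^{\rho}\,\E_{0}(L-L')^{2}=e^{\rho}\sum_{k\ge n}\frac{\|M_{k}(\mu)-M_{k}(\mu')\|_{F}^{2}}{(k!)^{2}\sigma^{4k}}.
\]
Changing the $2k$ tensor factors one at a time shows that the norm in the sum is at most $2k\gamma R^{2k}$. Therefore
\[
D\le4\gamma^{2}e^{\rho}\Big(\sum_{k\ge n}\frac{\rho^{k}}{(k-1)!}\Big)^{2}\le\frac{4\gamma^{2}e^{3\rho}\rho^{2n}}{((n-1)!)^{2}},
\]
which proves the second bound. \hfill$\square$

\medskip
An estimator with error at most $\epsilon$ yields such a test whenever its two targets are more than $2\epsilon$ apart. In every model we may take $R^{2}=rT$.

\medskip
\emph{Lower bounds in Proposition 1}: Compare the combs $\mu_{0}$ and $\mu_{\theta}$ of section~\ref{sub:combs}, with $\theta=4\epsilon\le\pi/(Pr)$. Their frequency sets are at distance $2\sin(\theta/2)\ge2\theta/\pi>2\epsilon$.

For part 1, use the same $j$ and $v$ in both models. Then $x'(t)=e^{i\theta t}x(t)$, so we may take $\gamma=T\theta$. By (\ref{eq:match}), Lemma~1 applies with $n=m$. It gives $N\gtrsim\sigma^{2}/\epsilon^{2}$ for all $\sigma$ and $N\gtrsim\sigma^{4m}/\epsilon^{2}$ for $\sigma\ge1$. Together with $N\ge1$, these give $N\gtrsim B$.

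For part 2, use the second choice of $\xi$, with $n=\bar{m}$ and $\gamma=2$. In part 3 the two models have the same law of $y$, so no test exists. \hfill$\square$

\medskip
\emph{Lower bounds in Proposition 3}: The distance between two families is at least the distance between their unions. The combs therefore give $\Ns(\cG)\ge\Ns(\cG_{0})\gtrsim B$. The two families of section~\ref{sub:one} are at distance at least $\Delta>2\epsilon$. By (\ref{eq:match2}) and Lemma~1 with $\gamma=2$, they require $N\gtrsim1+\sigma^{4n}$. Take $n=2$ for $\cG_{0}$ and $n=h$ for $\cG$. \hfill$\square$

\medskip
\emph{Proof of Proposition 2}: We use a local form of the classical non-uniqueness in the trigonometric moment problem \cite{grenander}. The amplitudes are uncorrelated, so $M_{1}(\mu)$ has entries $\sum_{\lambda\in\Lambda}b_{\lambda}\lambda^{t-u}$, where $b_{\lambda}>0$ is the total power at $\lambda$.

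Select $T$ of the frequencies, $e^{i\theta_{1}},\ldots,e^{i\theta_{T}}$, with powers $b_{1},\ldots,b_{T}$, and keep the others fixed. Consider the map
\[
(b,\theta)\in\mathbb{R}^{2T}\longmapsto\Big(\sum_{n=1}^{T}b_{n}e^{it\theta_{n}}\Big)_{0\le t<T}\in\mathbb{R}\times\C^{T-1}.
\]
A real functional that annihilates the range of its derivative is a real trigonometric polynomial of degree less than $T$ with $T$ double zeros, and is thus zero. The level set through the given point is therefore locally a smooth curve. Its tangent has a nonzero $\theta$ component, because the vectors $a(e^{i\theta_{n}})$ are linearly independent.

Move along this curve by a sufficiently large constant times $\epsilon$, and rescale each amplitude by the square root of the ratio of the new power to the old one. For small $\epsilon$, the resulting model satisfies $d_{H}(\Lambda,\Lambda')>2\epsilon$ and $M_{1}(\mu')=M_{1}(\mu)$. Lemma~1 with $n=2$ and $\gamma=O(\epsilon)$ completes the proof. \hfill$\square$

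\section*{Appendix B: Upper Bounds}

For two models, write
\[
\delta_{k}=\|M_{k}(\mu)-M_{k}(\mu')\|_{F},\qquad\eta=d_{H}(\Lambda,\Lambda').
\]
We begin with three inequalities. If $F(x)=\phi^{\top}x^{\otimes k}$ and $G(x)=\psi^{\top}x^{\otimes k}$, then $\E_{\mu}F\bar{G}=\phi^{\top}M_{k}(\mu)\bar{\psi}$. Hence
\begin{equation}
|\E_{\mu'}F\bar{G}-\E_{\mu}F\bar{G}|\le\delta_{k}\|\phi\|\|\psi\|.\label{eq:bilinear}
\end{equation}
For $k\le P$, the coefficient tensor of $F_{\mathcal{U}}$ is bounded by $C$ and is Lipschitz in the points of the sets $U_{b}$. In particular,
\begin{equation}
\E_{\mu'}|F_{\mathcal{U}}|^{2}\le C\delta_{k}\qquad\text{if $\mathcal{U}$ is a $k$-cover of $\mu$.}\label{eq:small}
\end{equation}

On a system $S'$ of $\mu'$, the polynomial $F_{\mathcal{U}}$ is the product of the linear forms $\sum_{\lambda\in S'}v_{\lambda}p_{U_{b}}(\lambda)$. By compactness, the norm of such a product is at least $c$ times the product of the norms. For $\mu'\in\cG$ and $k\le P$, condition (\ref{eq:nondeg}) thus gives
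\begin{equation}
\E_{\mu'}|F_{\mathcal{U}}|^{2}\ge c\prod_{b=1}^{k}\max_{\lambda\in S'}|p_{U_{b}}(\lambda)|^{2}.\label{eq:large}
\end{equation}

\emph{Lemma 2}: The inequality $\min(\eta,\Delta)^{2kT}\le C\delta_{k}$ holds with $k=m$ if $\mu,\mu'\in\cG$ and $T>r$. It holds with $k=\bar{m}$ if $\mu,\mu'\in\cA$ and $T\ge2r$.

\emph{Proof}: By symmetry, assume that some $\lambda'$ in a system $S'$ of $\mu'$ has distance $\eta$ from $\Lambda$. Put $\zeta=\min(\eta,\Delta)\le1$.

In the first case, merge the systems of $\mu$, at most $q$ at a time, into an $m$-cover. Then $|p_{U_{b}}(\lambda')|\ge\zeta^{T}$ for every $b$, and the claim follows from (\ref{eq:small}) and (\ref{eq:large}).

In the second case, merge them at most $\bar{q}$ at a time and add $S'\setminus\{\lambda'\}$ to each set. The sets have at most $\bar{q}r+r-1\le T-1$ elements, and again $|p_{U_{b}}(\lambda')|\ge\zeta^{T}$. On $S'$ we now have $F_{\mathcal{U}}=v_{\lambda'}^{k}\prod_{b}p_{U_{b}}(\lambda')$. Jensen's inequality gives $\E_{\mu'}|F_{\mathcal{U}}|^{2}\ge\kappa^{k}\zeta^{2kT}$, and (\ref{eq:small}) applies. \hfill$\square$

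\medskip
When $\eta\le\Delta/4$, nearest points define a bijection $\lambda\mapsto\lambda'$ from $\Lambda$ to $\Lambda'$ with $\max|\lambda-\lambda'|=\eta$. We extend it to subsets and to tuples of subsets. For $U\subset\Lambda$ with $|U|<T$, separation gives
\begin{equation}
|p_{U}(\lambda')|\ge\begin{cases}
(\Delta/2)^{T} & \text{if }\lambda\notin U,\\
(\Delta/2)^{T}\,|\lambda-\lambda'| & \text{if }\lambda\in U.
\end{cases}\label{eq:values}
\end{equation}

\emph{Lemma 3}: There is a constant $c_{0}>0$ with the following property. Let $\mu,\mu'\in\cG$, $k\le P$, $\eta\le\Delta/4$ and $\delta_{k}\le c_{0}$. Then a tuple $\mathcal{U}$ of subsets of $\Lambda$ is a $k$-cover of $\mu$ if and only if $\mathcal{U}'$ is a $k$-cover of $\mu'$.

\emph{Proof}: Suppose that $\mathcal{U}$ covers $\mu$, but some system $S'$ of $\mu'$ lies in no $U_{b}'$. By (\ref{eq:values}), every maximum in (\ref{eq:large}) is bounded below by a constant. This contradicts (\ref{eq:small}) if $c_{0}$ is small. The converse is symmetric. \hfill$\square$

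\medskip
We can now improve Lemma~2 to a linear bound. Choosing a minimal cover prevents shared frequencies from producing zeros of higher order.

\medskip
\emph{Lemma 4}: If $\mu,\mu'\in\cG$ and $T>r$, then $\eta\le C\delta_{m}$.

\emph{Proof}: Since $\eta\le2$, we may assume that $\delta_{m}$ is below a small constant. Lemma~2 then gives $\eta\le\Delta/4$, and Lemma~3 applies with $k=m$. Among the $m$-covers of $\mu$ by subsets of $\Lambda$, choose $\mathcal{U}$ with the least $\sum_{b}|U_{b}|$. By Lemma~3, $\mathcal{U}'$ is minimal for $\mu'$ in the same sense.

Take $\lambda$ with $|\lambda-\lambda'|=\eta$, and number the sets so that $\lambda'\in U_{1}'$. Deleting $\lambda'$ from $U_{1}'$ leaves some system $S'$ uncovered. This system contains $\lambda'$ and lies in none of $U_{2}',\ldots,U_{m}'$. Put $F=F_{\mathcal{U}}$ and $F'=F_{\mathcal{U}'}$. By (\ref{eq:large}) and (\ref{eq:values}), $\E_{\mu'}|F|^{2}\ge c\eta^{2}$.

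On the other hand, $F$ vanishes under $\mu$ and $F'$ vanishes under $\mu'$. The coefficient tensor of $F-F'$ has norm at most $C\eta$. Hence (\ref{eq:bilinear}) gives
\[
\E_{\mu'}|F|^{2}=\E_{\mu'}F\,\overline{(F-F')}-\E_{\mu}F\,\overline{(F-F')}\le C\delta_{m}\eta.
\]
The two estimates prove the lemma. \hfill$\square$

\medskip
To recover the systems, we need covers that exclude a given false system. The next lemma provides them. Its point is that systems which are forced into the same filter must share frequencies, and so take up less room.

\medskip
\emph{Lemma 5}: Let $\bar{q}\ge1$, $k\ge r$ and $P\le k\bar{q}$. Let $S$ have at most $r$ elements and be contained in no system of $\mu$. Then $\mu$ has a $k$-cover by subsets of $\Lambda$, none of which contains $S$.

\emph{Proof}: Form $k$ possibly empty groups, give each a label from $S$, and put each system in a group whose label it does not contain. This is possible because $k\ge|S|$. No union of a group contains $S$. Among all such arrangements, with repeated labels allowed, choose one that minimizes $\sum_{b}(k+1)^{n_{b}}$, where $n_{b}$ is the number of systems in group $b$. We show that each union has fewer than $T$ elements.

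This is clear for a group with at most one system. Consider a group $W$ with $n\ge2$ systems. Since $k(k+1)^{n-1}<(k+1)^{n}$, no collection of groups that includes $W$ can be rearranged so that each has at most $n-1$ systems.

Let $Z$ consist of the elements of $S$ common to all systems in $W$, and put $z=|Z|$. The label of $W$ is not in $Z$, so $z<r$. We have two counts:
\begin{enumerate}
\item A group with a label outside $Z$ has at least $n-1$ systems. Otherwise it could take from $W$ a system that lacks its label.
\item If $\nu\ge1$ groups carry a given label in $Z$, they have at least $(\nu-1)(n-1)+1=\nu(n-1)-(n-2)$ systems in total. Otherwise their systems would fit in $\nu-1$ groups of size at most $n-1$. The freed group could then take the label of $W$ and one of its systems.
\end{enumerate}
Adding these counts, with $n$ systems for $W$ itself, gives
\[
k\bar{q}\ge P\ge k(n-1)+1-z(n-2)=k+1+(k-z)(n-2).
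\]
Since $k\ge r$, we have $r-z\le r(k-z)/k$, and therefore $(r-z)(n-2)<r(\bar{q}-1)$. The union of $W$ has at most
\[
z+n(r-z)=2r-z+(r-z)(n-2)<r(\bar{q}+1)\le T
\]
elements, as required. \hfill$\square$

\medskip
\emph{Lemma 6}: Let $P,r\ge2$ and $T>r$. Suppose that either $\mu,\mu'\in\cG$ and $k=g$, or $\mu,\mu'\in\cG_{0}$ and $k=\max(m,2)$. If $\eta\le\Delta/4$ and $\delta_{k}\le c_{0}$, then $\lambda\mapsto\lambda'$ maps the systems of $\mu$ onto those of $\mu'$.

\emph{Proof}: Let $S'$ be a system of $\mu'$, and suppose that its preimage $S$ lies in no system of $\mu$. We find a $k$-cover of $\mu$ by subsets of $\Lambda$, none of which contains $S$.

In $\cG$, if $g=P$, give each system its own set. Otherwise $g=\max(\bar{m},r)$, and Lemma~5 applies. In $\cG_{0}$, the set $S$ meets two different systems. Divide the systems into $k$ groups of size at most $q$, with these two in different groups. By disjointness, no union of a group contains $S$.

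In each case the image of the cover fails to cover $S'$, contrary to Lemma~3. By symmetry, every system of either model lies in a system of the other under the bijection. Since no system contains another of the same model, the families correspond exactly. \hfill$\square$

\medskip
\emph{Upper bounds in Propositions 1 and 3}: We analyze the estimator of section~\ref{sub:impl}. Let $\tilde{\mu}$ have the true systems, together with the empirical weights and empirical amplitude laws of the $N$ unobserved signals. The quadratic forms that define the class have finitely many entries, each an average of bounded independent variables. By Chebyshev's inequality, if $N\ge C$, then with probability at least $7/8$ the model $\tilde{\mu}$ belongs to the class with parameter $\kappa/2$.

Taking the expectation of (\ref{eq:hermite}) over the noise gives $\E[H_{k}(y)\mid x]=(xx^{*})^{\otimes k}$. The difference $H_{k}(x+\sigma s)-(xx^{*})^{\otimes k}$ is a polynomial in $\sigma$ of degree at most $2k$ with no constant term. Its coefficients are polynomials in $x,\bar{x},s,\bar{s}$ and have bounded second moments. Conditionally on the signals, independence therefore gives
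\[
\E\|\hat{M}_{k}-M_{k}(\tilde{\mu})\|_{F}^{2}\le C(\sigma^{2}+\sigma^{4k})/N.
\]

Suppose now that
\begin{equation}
N\ge C\Big(1+\sum_{k}\frac{\sigma^{2}+\sigma^{4k}}{\tau_{k}^{2}}\Big),\label{eq:enough}
\end{equation}
where the sum is over the degrees chosen in Step 1. With probability at least $3/4$, the model $\tilde{\mu}$ is in the enlarged class and $\|\hat{M}_{k}-M_{k}(\tilde{\mu})\|_{F}\le\tau_{k}/2$ for these degrees. Step 3 then finds a model $\hat{\mu}$ with $\|M_{k}(\hat{\mu})-M_{k}(\tilde{\mu})\|_{F}\le2\tau_{k}$.

Apply the lemmas to $\tilde{\mu}$ and $\hat{\mu}$, with $\kappa/2$ in place of $\kappa$. Lemma~4 in $\cG$ or $\cG_{0}$, and Lemma~2 in $\cA$, show that the frequency error is at most $\epsilon$. For the task of learning the systems, Lemma~6 then shows that their error is also at most $\epsilon$. Substituting the tolerances of Step 1 into (\ref{eq:enough}) gives the stated bounds. \hfill$\square$

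\end{document}
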